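\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ev}{\mathcal{E}}

\title{\textbf{Reconstructing a Bounded-Degree Directed Tree\\
Using Path Queries That Share an Origin}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the reconstruction of a directed rooted tree of $n$ nodes and node degree at most $d$, where $3\le d<n$, from \emph{panel queries}.
A panel query names one origin and up to $b$ targets, and returns the targets that the origin reaches by a directed path.
We determine the randomized complexity for every $b$, up to absolute constant factors.
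It is $\Theta(dn\log_d n/b)$ for $b\le d$, and $\Theta(n+n\log n\log d/\log^2 b)$ for $b\ge d$.
For fixed $d$, this gives a tight trade-off between the number of ordinary path queries and the number of changes of origin.
An algorithm that asks $\O(n\log n)$ path queries must change its origin $\Omega(n\log n)$ times, and making only $\O(n)$ changes takes $n2^{\Theta(\sqrt{\log n})}$ path queries.
If a panel has one target and $b$ origins instead, where $d\le b\le n$, the complexity is $\Theta(n\log n/\log b)$.
\end{abstract}

\section{Introduction}

A path query asks whether a hidden graph has a directed path from an origin to a target.
Wang and Honorio~\cite{Wang16} proposed it as a model of an experiment in which one gene is treated and a second gene is inspected for an effect.
The two genes play different roles in this experiment.
Once the origin has been treated, a whole panel of targets can be inspected, whereas a new origin calls for a new treatment.
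Suppose that one treatment lets us inspect $b$ targets.
How many treatments does it take to reconstruct a directed rooted tree of $n$ nodes and node degree at most $d$?
If the tree is known to be a directed path, quicksort uses $\O(n+n\log n/b)$ treatments, so panels save a factor of $b$ until the cost becomes linear.
One might expect the same for all trees of constant degree, since their path query complexity is that of sorting.
We show that the saving is only of order $\log^2 b$.

Earlier work gives every path query the same price.
Building on the algorithm of~\cite{Jagadish13} for undirected trees, \cite{Wang16} obtained a randomized algorithm with $\O(dn\log^2 n)$ queries.
For fixed $d$, this was improved in~\cite{Afshar20} to $\O(n\log n)$ queries in $\O(\log n)$ rounds.
A bound of $\O(dn\log_d n)$ was given in~\cite{Roychoudhury23}, which matches the lower bound proved in~\cite{Bastide23} for $n$ large in terms of $d$.
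Deterministic algorithms and larger families of graphs were considered in~\cite{Afshar22,Janardhanan20}.
The rounds of~\cite{Afshar20,Afshar22} are batches of arbitrary pairs, so they measure adaptivity and do not limit the number of origins.
In fact, the algorithms of~\cite{Wang16,Afshar20} look for a separator by listing the ancestors of a random node.
This makes every node an origin at every level of the recursion, however large the panels are.

The work nearest to our question is that of Bello and Honorio~\cite{Bello18}.
They observe that path queries with a common origin can share an intervention, and that both intervening and observing may be costly.
They count an intervention as a selection of variables, and obtain $\O(n)$ interventions for trees.
Here an algorithm pays again whenever it returns to an origin, as it would if each measurement used up the treated sample.
We are not aware of earlier work on this cost.

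We prove that, for $3\le d<n$ and every $b\ge1$, the number of panels needed by a randomized algorithm is within an absolute constant factor of
\begin{equation}\label{eq:F}
F(n,d,b)=n+\Bigl(1+\frac db\Bigr)\frac{n\log_d n}{(1+\log_d b)^2}\;.
\end{equation}
The case $b=1$ is the known bound of~\cite{Roychoudhury23,Bastide23}.
Our main algorithm accepts very uneven separators, because they are plentiful and cheap to find.
Our lower bound shows that finding separators is the bottleneck: its main part holds even if an origin discloses all of its descendants as soon as it gives one positive answer.
For fixed $d$, we deduce the full trade-off between treatments and path queries.
We end by showing that the square in~\eqref{eq:F} disappears when a panel shares its target instead of its origin.

\section{Preliminaries}\label{sec:prelims}

This section defines our queries and the subproblems on which our algorithms work.

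Let $T=(V,E)$ be a directed rooted tree, with edges directed away from the root.
The set $V$ of $n$ nodes is known, and $E$ is unknown.
The degree of a node is its indegree plus its outdegree, and is at most $d$, where $3\le d<n$.
The words \emph{ancestor}, \emph{descendant} and \emph{below} are always meant strictly.
The \emph{path query} $Q(u,v)$ equals $1$ if $v$ is a descendant of $u$, and $0$ otherwise.
Logarithms have base $2$ unless a base is shown, and $H(q)=-q\log q-(1-q)\log(1-q)$ is the binary entropy.

\begin{definition}
A \emph{panel query} of size $b$, or a \emph{panel}, consists of an origin $u\in V$ and a set $S\subseteq V$ of at most $b$ targets.
It returns $Q(u,v)$ for every $v\in S$.
\end{definition}

We add an auxiliary node $0$ as the parent of the root.
This node is never queried.

\begin{definition}
A \emph{piece} is a pair $(\rho,X)$, with $X\subseteq V$ and $\rho\notin X$, such that every node of $X$ has its parent in $X\cup\{\rho\}$.
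Its size is $|X|$.
For $u\in X$, let $X_u$ be the set of descendants of $u$ in $X$.
\emph{Splitting} at $u$ replaces $(\rho,X)$ by the two pieces $(u,X_u)$ and $(\rho,X\setminus X_u)$.
The \emph{balance} of $u$ is
\[
q_u=\min\{|X_u|,\,|X|-|X_u|\}/|X|\;.
\]
\end{definition}

We start from the piece $(0,V)$, so the sets $X$ always partition $V$.
A piece is \emph{solved directly} by querying all pairs in $X$.
The parent of $v\in X$ is then its lowest ancestor in $X$, or $\rho$ if there is none.

Splitting at $u$ lowers the sum of $|X|\log|X|$ over all pieces by exactly $|X|H(q_u)$.
The algorithm of~\cite{Wang16} rests on the existence of one even separator~\cite{Chung90}.
We need a bound on the combined value of all separators whose balance is large enough to be noticed by a panel.

\begin{lemma}\label{lem:many}
Let $\sigma\ge(2d)^2$.
Every piece $(\rho,X)$ of size at least $\sigma$ satisfies
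\[
\sum_{u\in X:\;q_u\ge1/\sigma}H(q_u)\;\ge\;\frac{\log^2\sigma}{54\log(2d)}\;.
\]
\end{lemma}
(All proofs are in Appendix~\ref{sec:proofs}.)

\section{Algorithm}\label{sec:algorithm}

This section describes two algorithms, one for large panels and one for small panels, and states their cost.
Pseudocode is in Appendix~\ref{sec:pseudocode}.

A complete binary tree of $m$ nodes suggests what to expect.
A random node has depth $j$ with probability about $2^j/m$.
Splitting at such a node yields about $mH(2^{-j})\approx mj2^{-j}$ bits.
A panel of random targets is likely to notice the node when $j\le\log b$.
So testing one random origin is worth about $\sum_{j\le\log b}j=\Theta(\log^2 b)$ bits, out of the roughly $m\log m$ bits that we need.

Algorithm~\ref{alg:main} achieves this rate on every tree of constant degree.
A piece of size $m\le b$ is solved directly with $m$ panels.
On a larger piece a split costs about $m/b$ panels, and we spend a comparable amount on choosing where to split.
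We draw about $m/b$ random candidates, select one of nearly the largest balance, and split there.
A split may be useless, but Lemma~\ref{lem:many} shows that it is good on average.

The selection may use only a constant number of panels per candidate.
This is too few to estimate every balance with high confidence.
Algorithm~\ref{alg:tournament} therefore runs a knockout tournament in which later matches are longer.
We take this device from noisy maximum finding and best-arm selection~\cite{Feige94,EvenDar02}.
The score of a contestant is the fraction of random pairs of targets that it separates.
Sampling was also used to estimate subtree sizes in~\cite{Afshar20,Roychoudhury23}.

The analysis of Algorithm~\ref{alg:main} requires $b\ge(2d)^4$.
To get the right dependence on $d$ for smaller panels we use Algorithm~\ref{alg:small}, which tests all nodes of a piece against one common sample.
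The nodes whose subtrees contain the same nonempty part of the sample form a directed path.
We split at both ends of every such path.

\begin{lemma}\label{lem:small}
For every integer $k\ge d$, Algorithm~\ref{alg:small} reconstructs $T$ with $\O(n+n\log_k n)$ panels of size $k$ in expectation.
The same bound holds if each panel has one target and up to $k$ origins.
\end{lemma}

Together, the two algorithms cover every panel size.

\begin{theorem}\label{thm:upper}
Let $3\le d<n$ and $b\ge1$.
There is a randomized algorithm that reconstructs, without error, every directed rooted tree of $n$ nodes and node degree at most $d$, and asks $\O(F(n,d,b))$ panels of size $b$ in expectation.
If $b\ge(2d)^4$, the expected number of panels is at most $n+\O(n\log n\log d/\log^2 b)$.
\end{theorem}

\section{Lower Bound and Extensions}\label{sec:extensions}

We first show that Theorem~\ref{thm:upper} is optimal.
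We then draw consequences for ordinary path queries, and consider panels that share a target.

\subsection{Lower Bound}

Call a panel \emph{adaptive} if its targets are chosen one at a time, each after the previous answers are seen.
Our algorithms do not need this freedom, but the lower bound allows it.
The hard instance is a complete tree with randomly placed labels.

\begin{lemma}\label{lem:complete}
There is an absolute constant $L_0$ with the following property.
Let $\Delta\ge2$, $\ell\ge1$ and $L\ge L_0\ell$ be integers, and let $N=\Delta^L$.
Suppose that an algorithm asks at most $t$ adaptive panels of size $\Delta^\ell$, and reconstructs a uniformly labeled complete $\Delta$-ary tree of height $L$ with probability at least $1/3$.
Then $t+N\ge NL/(2400\,\ell^2)$.
\end{lemma}

The difficulty is that negative answers accumulate, so an algorithm could locate a good separator by elimination.
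We therefore also credit the algorithm for failed tests in a subtree, and write the subtree off once it has been tested too often.
Until then, a typical origin can trade places with a constant fraction of the leaves without changing any answer.
This is a switching argument in the style of~\cite{McKay81}.
It shows that a carefully chosen origin is better than a random one by at most a constant factor.

\begin{theorem}\label{thm:lower}
Let $3\le d<n$ and $b\ge1$.
Suppose that a randomized algorithm asks at most $t$ panels of size $b$, adaptive or not, and reconstructs every directed rooted tree of $n$ nodes and node degree at most $d$ with probability at least $2/3$.
Then $t\in\Omega(F(n,d,b))$.
\end{theorem}

By Markov's inequality, the same bound holds for the expected cost of an algorithm that never errs.

\subsection{Treatments versus Path Queries}

Consider an algorithm that asks ordinary path queries one at a time, as in~\cite{Wang16}.

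\begin{definition}
A \emph{treatment} is a maximal run of consecutive path queries with the same origin.
\end{definition}

Treatments may have different lengths, and an algorithm may decide when to end one after seeing its answers.
This does not improve on panels of a single size.

\begin{theorem}\label{thm:tradeoff}
For every $d\ge3$ there are constants $c,C>0$ such that the following holds for all integers $n>d$ and $q\ge t\ge1$.
Let
\[
G=n+\frac{n\log n}{\log^2(2q/t)}\;.
\]
If $t\ge CG$, then some randomized algorithm with at most $t$ treatments and at most $q$ path queries reconstructs every directed rooted tree of $n$ nodes and node degree at most $d$ with probability at least $2/3$.
If $t<cG$, then no such algorithm exists.
\end{theorem}

Thus, for fixed $d\ge3$, the optimal $\O(n\log n)$ path queries force $\Omega(n\log n)$ treatments.
With $n\log^a n$ path queries, for a constant $a>1$, the least number of treatments is $\Theta(n\log n/(\log\log n)^2)$.
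Finally, $\O(n)$ treatments require $n2^{\Omega(\sqrt{\log n})}$ path queries, and $\O(n2^{\sqrt{\log n}})$ are enough.

\subsection{Panels That Share a Target}

A panel can also be formed in the opposite direction.

\begin{definition}
A \emph{reverse panel} of size $b$ consists of a target $v$ and a set $S$ of at most $b$ origins, all chosen at once.
It returns $Q(u,v)$ for every $u\in S$.
\end{definition}

Reverse panels make it cheap to list the ancestors of a node.
Nevertheless, when $d$ is fixed and $b$ is large they save only a factor of order $\log b$.

\begin{theorem}\label{thm:reverse}
Let $3\le d<n$ and $d\le b\le n$.
Reconstructing every directed rooted tree of $n$ nodes and node degree at most $d$, with probability at least $2/3$, takes $\Theta(n\log n/\log b)$ reverse panels of size $b$.
\end{theorem}

\section{Concluding Remarks}

The two other oracles of~\cite{Wang16} lead to further questions.
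Additive queries from the root disclose a topological order, so they identify candidates for separators without any further treatment.
Our main lower bound does not apply to them, and we do not know whether $\O(n+n\log n/b)$ additive panels suffice for fixed $d$.
For noisy queries, it would be good to know whether~\eqref{eq:F} survives when a whole treatment can fail silently with constant probability.

\clearpage
\appendix

\section{Detailed Algorithms}\label{sec:pseudocode}

Algorithms~\ref{alg:main} and~\ref{alg:small} are first called on the piece $(0,V)$.
They find the parent of every node, and the node with parent $0$ is the root.
Every split is computed exactly, so randomness affects only the cost.

\begin{algorithm}[H]
\caption{Reconstruct with large panels}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} piece $(\rho,X)$ of size $m$, panel size $b$
\IF{$m\le b$}
  \STATE Solve the piece directly
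\ELSE
  \STATE Let $M$ be the power of two with $m/b\le M<2m/b$
  \STATE Draw $u_1,\dots,u_M$ from $X$, independently and uniformly
  \STATE $w\leftarrow$ \textbf{Select separator}$(X,u_1,\dots,u_M)$
  \STATE Find $X_w$ with $\lceil m/b\rceil$ panels
  \STATE Recurse on $(w,X_w)$ and on $(\rho,X\setminus X_w)$
\ENDIF
\STATE \textbf{Output:} the parent of every node in $X$
\end{algorithmic}
\end{algorithm}

In the tournament, repeated draws of a node count as different contestants.

\begin{algorithm}[H]
\caption{Select separator}
\label{alg:tournament}
\begin{algorithmic}[1]
\STATE \textbf{Input:} node set $X$, contestants $u_1,\dots,u_M$
\FOR{$s=1,\dots,\log M$}
  \FOR{each remaining contestant $u$}
    \STATE Draw $64s^5b$ pairs $(v,v')$ from $X\times X$, independently and uniformly
    \STATE Ask $Q(u,v)$ and $Q(u,v')$ for all these pairs, with $128s^5$ panels
    \STATE Let the score of $u$ be the fraction of pairs with $Q(u,v)\ne Q(u,v')$
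  \ENDFOR
  \STATE Match the contestants in pairs fixed in advance of the scores
  \STATE Keep the higher scorer of each match, breaking ties arbitrarily
\ENDFOR
\STATE \textbf{Output:} the last remaining contestant
\end{algorithmic}
\end{algorithm}

Splitting at a set $Z\subseteq X$ means splitting at each of its nodes in turn.
Each $v\in X$ ends up in the piece rooted at its lowest ancestor in $Z\cup\{\rho\}$.

\begin{algorithm}[H]
\caption{Reconstruct with a common sample}
\label{alg:small}
\begin{algorithmic}[1]
\STATE \textbf{Input:} piece $(\rho,X)$ of size $m$, integer $k\ge d$
\IF{$m\le100k$}
  \STATE Solve the piece directly
\ELSE
  \STATE Let $S$ be the set of nodes obtained in $100k$ independent uniform draws from $X$
  \STATE Ask $Q(u,v)$ for all $u\in X$ and $v\in S$
  \STATE Let $S_u=S\cap(\{u\}\cup X_u)$ for each $u\in X$
  \STATE Group the nodes with the same nonempty set $S_u$ into classes
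  \STATE Let $Z$ contain the highest and the lowest node of every class
  \STATE Ask $Q(z,v)$ for all $z\in Z$ and $v\in X$, and split at $Z$
  \STATE Recurse on every resulting piece
\ENDIF
\STATE \textbf{Output:} the parent of every node in $X$
\end{algorithmic}
\end{algorithm}

\section{Detailed Proofs}\label{sec:proofs}

A \emph{round} is the work done on one piece that is not solved directly, excluding the recursive calls.
We use the following standard observation twice.
Suppose that a nonnegative potential starts at $\Phi_0$.
Suppose also that, given the past, its expected decrease in a round is at least $\gamma$ times an upper bound on the cost of that round.
Summing over rounds shows that their expected total cost is at most $\Phi_0/\gamma$.

In the lower bounds we draw the tree from a distribution.
By fixing the best random choices of the algorithm, we may then take it to be deterministic.

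\subsection{Proof of Lemma~\ref{lem:many}}

\begin{proof}
Let $m=|X|$, $D=2d$, $J=\lfloor\log_D\sigma\rfloor-1\ge1$ and $\theta_j=D^{-j}$.
We first show that
\begin{equation}\label{eq:scale}
\sum_{u:\;q_u\ge\theta_{j+1}}\min\{q_u,\theta_j\}\ge\frac12\qquad\text{for }j=1,\dots,J\;.
\end{equation}
Write $\theta=\theta_j$.
Then $\theta\le1/4$, and $\theta m\ge2d$ because $m\ge D^{J+1}$.
Start with $Y=X$, and repeat the following while $|Y|\ge2\theta m$.
Take a lowest node of $Y\cup\{\rho\}$ with more than $\theta m$ descendants in $Y$.
It has at most $d$ children, so one of them, say $u$, has a number $y_u$ of descendants in $Y$ that satisfies
\[
\theta_{j+1}m\le\theta m/d-1\le y_u\le\theta m\;.
\]
Remove these descendants from $Y$.
The pair $(\rho,Y)$ is still a piece, and $u$ is never chosen again.
The set $X_u$ contains the $y_u$ removed nodes, and $X\setminus X_u$ contains the at least $\theta m$ remaining ones.
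Hence $\min\{q_u,\theta\}\ge y_u/m\ge\theta_{j+1}$.
When the process stops, more than $m/2$ nodes have been removed, which proves~\eqref{eq:scale}.

Multiply~\eqref{eq:scale} by $\log(1/\theta_j)=j\log D$ and sum over $j$.
The right side becomes $J(J+1)\log D/4$.
On the left side, only nodes with $q_u\ge\theta_{J+1}\ge1/\sigma$ appear.
Fix such a node.
It appears for at most one index with $\theta_j>q_u$, and that term is at most $q_u\log(1/q_u)\le H(q_u)$.
Its other terms have the form $\theta_j\log(1/\theta_j)$ with $\theta_j\le q_u\le1/2$.
The first of them is at most $H(\theta_j)\le H(q_u)$, and each later one is at most half of the one before.
So $u$ contributes at most $3H(q_u)$, and
\[
\sum_{u:\;q_u\ge1/\sigma}H(q_u)\ge\frac{J(J+1)\log D}{12}\;.
\]
Finally, $\log_D\sigma<J+2$ and $J\ge1$ give $J(J+1)\ge\frac29\log_D^2\sigma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:small}}

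\begin{proof}
Let $\kappa=100k$, and consider a round on a piece $(\rho,X)$ of size $m>\kappa$.
The nodes of a class lie on the path from $\rho$ to a sampled node, and any node between two of them is in the same class.
So a class is a directed path, and two linear scans with single queries find its ends.
Any two sets $S_u$ are nested or disjoint, so there are at most $2\kappa$ classes and $|Z|\le4\kappa$.
The queries on $X\times S$ and on $Z\times X$ fit in $\O(m)$ panels of size $k$, whether they are grouped by origin or by target.
Thus a round costs $\O(m)$ panels.
Likewise, the pieces that are solved directly cost $\O(n)$ panels in total.

A \emph{branch} of $(\rho,X)$ is a set $\{y\}\cup X_y$, where $y\in X$ is a child of $\rho$.
We call $y$ its \emph{top}.
For $x\in V$, let $m(x)$ and $a(x)$ be the sizes of the current piece and branch that contain $x$.
Neither number increases under a split.
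We use the potential
\[
\Psi=\sum_{x\in V}\log\bigl(m(x)\,a(x)\bigr)\in[0,\,2n\log n]\;,
\]
and write $m'(x)$ and $a'(x)$ for the sizes after the round.

First we bound $m'(x)$.
If a branch meets $S$, then its top $y$ is the highest node of a class, so $y\in Z$.
Every other node $x$ of the branch moves to a piece contained in $X_y$, so $m'(x)\le a(x)$.
There are at most $d$ branches, and a branch of size $a$ misses $S$ with probability at most $e^{-\kappa a/m}$.
Since $ae^{-\kappa a/m}\le m/\kappa$, the expected number of $x\in X$ with $m'(x)>a(x)$ is at most $d+dm/\kappa\le m/50$.

Next we bound $a'(x)$.
List $X$ in depth-first preorder, so that every set $\{u\}\cup X_u$ is an interval.
Cut the list into blocks of length $g=\lceil m/\sqrt\kappa\rceil$ and a shorter remainder.
With probability at least $1-\sqrt\kappa\,e^{-\sqrt\kappa}\ge7/8$, every full block meets $S$.
Assume that this happens.
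Then an interval that avoids $S$ has length at most $2g-2\le2m/\sqrt\kappa$.
Let $B$ be a branch of one of the new pieces, with top $y$.
There are three cases.
\begin{itemize}
\item If $y\in Z$, then $B=\{y\}$.
\item If $S_y=\emptyset$, then $B$ lies in an interval that avoids $S$.
\item Otherwise, let $z\in Z$ be the lowest node in the class of $y$.
Then $B\setminus\{z\}$ lies in $(\{y\}\cup X_y)\setminus(\{z\}\cup X_z)$.
This set is a union of two intervals, and it avoids $S$ because $S_y=S_z$.
\end{itemize}
In each case $|B|\le1+4m/\sqrt\kappa\le m/\sqrt k$.

It follows that, in expectation, at least $(1-\frac1{50}-\frac18)m\ge m/2$ nodes satisfy both $m'(x)\le a(x)$ and $a'(x)\le m(x)/\sqrt k$.
So $\Psi$ decreases by at least $\frac m4\log k$ in expectation.
The expected cost of all rounds is therefore $\O(n\log n/\log k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

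\begin{proof}
If $b<(2d)^4$, run Algorithm~\ref{alg:small} with $k=d$, and replace each of its panels by $\lceil d/b\rceil$ panels of size $b$.
Here $\log_d b\le8$ and $\log_d n\ge1$, so Lemma~\ref{lem:small} gives the bound $\O(F(n,d,b))$.

Now let $b\ge(2d)^4$, and run Algorithm~\ref{alg:main}.
The pieces that are solved directly cost at most $n$ panels in total.
A round on a piece of size $m>b$ costs at most
\[
\lceil m/b\rceil+\sum_{s\ge1}\frac{M}{2^{s-1}}\,128s^5\in\O(m/b)
\]
panels.
It lowers the potential $\Phi=\sum|X|\log|X|$, which starts at $n\log n$, by $mH(q_w)$.
So it suffices to prove that
\begin{equation}\label{eq:gain}
\E[H(q_w)]\in\Omega\Bigl(\frac{\log^2 b}{b\log d}\Bigr)\;.
\end{equation}

Let $\tau=1/\sqrt b$, and fix the contestants.
The score of $u$ has mean $\mu_u=2q_u(1-q_u)$, which lies between $q_u$ and $2q_u$.
At stage $s$, consider a remaining contestant with the largest mean, and let $\varepsilon_s=\tau/(4s^2)$.
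The difference between its score and that of its opponent is an average of $64s^5b$ independent variables in $[-1,1]$.
If the mean of the opponent is smaller by more than $\varepsilon_s$, then by Hoeffding's inequality the opponent wins with probability at most
\[
\exp(-64s^5b\,\varepsilon_s^2/2)=e^{-2s}\;.
\]
We have $\sum_s\varepsilon_s\le\tau/2$ and $\sum_se^{-2s}\le1/2$.
Hence, with probability at least $1/2$,
\[
2q_w\ge\mu_w\ge q^*-\tau/2\;,\qquad\text{where }q^*=\max_i q_{u_i}\;.
\]
If $q^*\ge\tau$, this gives $q_w\ge q^*/4$, and so $H(q_w)\ge H(q^*)/4$ by concavity.
Let $W=H(q^*)$ if $q^*\ge\tau$, and $W=0$ otherwise.
We have shown that $\E[H(q_w)]\ge\E[W]/8$.

Let $U=\{u\in X:q_u\ge\tau\}$.
If $|U|\ge b/4$, then some contestant is in $U$ with probability at least $1-e^{-1/4}\ge1/5$, and
\[
\E[W]\ge\frac{H(\tau)}5\ge\frac{\log b}{10\sqrt b}\ge\frac{\log^2 b}{10b}\;.
\]
If $|U|<b/4$, consider for each $u\in U$ and each $i\le M$ the event that $u_i=u$ and no other draw is in $U$.
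These events are disjoint, and each has probability at least $\frac1m(1-M|U|/m)\ge\frac1{2m}$.
Lemma~\ref{lem:many} with $\sigma=\sqrt b$ then gives
\[
\E[W]\ge\frac{M}{2m}\sum_{u\in U}H(q_u)\ge\frac{\log^2 b}{432\,b\log(2d)}\;.
\]
In both cases~\eqref{eq:gain} follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:complete}}

\begin{proof}
We call the nodes of the fixed complete tree \emph{positions}.
The input is a uniformly random bijection between labels and positions, and queries refer to labels.
For a position $p$, let $|p|$ be the number of leaves in its subtree, so that $|p|=1$ for a leaf.
This subtree has at most $2|p|$ positions.
Let $b=\Delta^\ell$ and $K=bL^2$.
We take $L_0\ge10$, so that $b\le N^{1/10}$.
Since $N\ge2^L$, a large enough $L_0$ ensures that
\begin{equation}\label{eq:slack}
b+2KL\le\sqrt N/16\qquad\text{and}\qquad768K^3L\le\sqrt N\;.
\end{equation}

We may assume that the algorithm always outputs a tree of the right shape.
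After it stops, we let it ask $Q(u,v)$ for every internal node $u$ of its output and one child $v$ of $u$.
It then asks at most $t_1=t+N$ panels.

\medskip\noindent\emph{A stronger oracle.}
To \emph{reveal} a label is to disclose its position and the set of labels below it.
We then call the position revealed as well.
A panel with a revealed origin can be answered from this information, so we ignore it.
For a panel with an unrevealed origin $u$, let $S$ be the set of targets that the algorithm would choose if all answers were $0$.
We may assume that $S$ is nonempty and $u\notin S$.
We call $(u,S)$ a \emph{probe}.
If some label of $S$ is below $u$, the oracle reveals $u$.
Otherwise it reports a \emph{miss}.
Either outcome determines all answers of the adaptive panel.

The \emph{load} of a label is the number of origin--target pairs, in all misses so far, that contain it.
After each miss, the oracle reveals every unrevealed label of load at least $K$, one at a time in a fixed order.
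Each such action is an \emph{exposure}.
A miss raises each load by at most $b$, and the total load by at most $2b$.
This has three consequences.
\begin{itemize}
\item An unrevealed label has load at most $2K$.
\item The probes with a given origin have at most $2K$ targets in total, counted with repetition.
\item There are at most $2bt_1/K=2t_1/L^2$ exposures.
\end{itemize}
A \emph{step} is a probe or an exposure.
Its \emph{subject} is the origin of the probe or the exposed label.
A \emph{history} is an initial sequence of steps together with their outcomes.
It determines the next step, if there is one.

\medskip\noindent\emph{Progress.}
A position $x$ below $z$ is \emph{open at $z$} if no position on the path from $z$ to $x$ is revealed, except possibly $z$.
A label is open at $z$ if its position is.
A probe \emph{touches} $z$ if its origin is open at $z$ just before the probe, and one of its targets is below $z$.
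A position $z$ is \emph{live} if
\begin{itemize}
\item $|z|\ge\sqrt N$,
\item at least $|z|/2$ leaves are open at $z$, and
\item fewer than $|z|/8$ probes have touched $z$.
\end{itemize}
Once lost, openness and liveness never return.
At each position $z$ that is live just before a step, the step earns one unit of \emph{progress} if it touches $z$, and one unit for every leaf that ceases to be open at $z$.

Initially, every position with $|z|\ge\sqrt N$ is live, and these positions fill at least $L/2$ levels.
If the output is correct, all internal positions are revealed by the end, so no position is live.
A position $z$ collects at least $|z|/8$ units by the time it ceases to be live.
Hence
\begin{equation}\label{eq:need}
\E[\text{total progress}]\ge\frac13\cdot\frac L2\cdot\frac N8=\frac{NL}{48}\;.
\end{equation}

The \emph{anchor} of a label is the highest live position at which it is open, if there is one.
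A step earns progress only at positions where its subject is open.
So it earns nothing unless its subject has an anchor.

\medskip\noindent\emph{The location of a clean label.}
Call a position $p$ \emph{big} if $|p|\ge\sqrt N/(32K)$, and call a probe big if its origin is at a big position.
There are at most $64K\sqrt N$ big positions.
Therefore the big probes have at most
\[
R=128K^2\sqrt N
\]
targets in total, counted with repetition.
A label is \emph{clean} if it has not yet been a target of a big probe.

Fix a history, a label $u$, a position $z$, and a set $A$ of at most $b$ labels other than $u$, each with a prescribed position.
Let $\Ev$ be the event that this history occurs, that the labels of $A$ are at the prescribed positions, and that $z$ is the anchor of $u$ at the end of the history.
We claim that, for every position $p$,
\begin{equation}\label{eq:switch}
\P[\Ev,\ u\text{ is clean and is at }p]\le\frac{4}{|z|}\,\P[\Ev]\;.
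\end{equation}

Take a labeling in the event on the left.
Among the at least $|z|/2$ leaves that are open at $z$, discard a leaf $x$, with label $v$, in each of the following cases.
\begin{enumerate}
\item[(a)] The label $v$ is in $A$.
This discards at most $b$ leaves.
\item[(b)] The label $v$ was the origin of a probe that touched $z$.
This discards at most $|z|/8$ leaves, since $z$ is live.
\item[(c)] The label $v$ was a target of a miss whose origin lies strictly between $z$ and $p$.
This discards at most $2KL$ leaves.
\item[(d)] The leaf $x$ is below the origin of a miss that had $u$ as a target.
There are at most $2K$ such misses because $u$ is unrevealed, and none is big because $u$ is clean.
This discards at most $\sqrt N/16$ leaves.
\end{enumerate}
By~\eqref{eq:slack} and $|z|\ge\sqrt N$, at least $|z|/4$ leaves remain.
For a remaining leaf $x$ with label $v$, exchange the positions of $u$ and $v$.
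We check that the new labeling is in $\Ev$.
This is trivial if $x=p$, so assume $x\ne p$.

We show by induction that each step of the history has the same outcome as before.
Both $p$ and $x$ are open at $z$ at the end of the history, so they are unrevealed and have the same revealed ancestors.
Every label revealed in the history thus keeps its position and the set of labels below it.
This covers all steps other than misses.
Consider a miss with origin $o$.
If $o=u$, the origin is now at a leaf, so the probe still misses.
If $o=v$, then by (b) the probe had no target below $z$.
The set of labels below $z$ is unchanged, so it still misses.
For any other $o$, the set of labels below $o$ changes only if $o$ is above exactly one of $p$ and $x$.
If it is above $p$ only, then it lies strictly between $z$ and $p$ and gains only $v$, which is not a target by (c).
If it is above $x$ only, then it gains only $u$, which is not a target by (d).
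So the history is unchanged.

By (a), the labels of $A$ have not moved.
Now let $z'$ be $z$ or an ancestor of $z$.
At every point of the history, the exchange preserves the set of labels below $z'$ and the set of labels open at $z'$.
So the same probes touch $z'$, and $z'$ is live in the new labeling exactly when it is live in the old one.
Hence $z$ is still the anchor of $u$, and the new labeling is in $\Ev$.

The new labeling determines $x$, which is the position of $u$, and therefore determines the old labeling.
So each labeling on the left of~\eqref{eq:switch} produces at least $|z|/4$ labelings in $\Ev$, and no labeling is produced twice.
This proves~\eqref{eq:switch}.

\medskip\noindent\emph{Steps with a clean subject.}
Consider a history whose next step is a probe $(u,S)$.
Condition on this history, on the positions of $S$, and on the anchor $z$ of $u$.
Call a position in the subtree of $z$ \emph{marked} if some target is below it.
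At distance $j\ge0$ from $z$ there are at most $\min\{\Delta^j,b\}$ marked positions $y$.
Their values $|y|$ sum to at most $|z|\min\{1,2^{\ell-j}\}$.

Suppose that $u$ is at a position $p$ at distance $j$ from $z$.
The probe reveals $u$ only if $p$ is marked, and it then earns at most $j|p|$ units from leaves that cease to be open.
From touches it earns at most one unit for each marked ancestor of $p$.
Sum these bounds over all $p$ below $z$.
A marked position $y$ at distance $j$ contributes $j|y|$ as a value of $p$, and at most $2|y|$ as an ancestor of $p$.
By~\eqref{eq:switch} with $A=S$, the expected progress of the probe, counted only when $u$ is clean, is at most
\[
4\sum_{j\ge0}(j+2)\min\{1,2^{\ell-j}\}=2(\ell+3)(\ell+4)\le40\ell^2\;.
\]
For an exposure, use~\eqref{eq:switch} with $A=\emptyset$.
The values $|p|$ on each level below $z$ sum to $|z|$, so the corresponding bound is $4\sum_{j=1}^Lj\le4L^2$.
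Summing over histories, the steps with a clean subject earn in expectation at most
\begin{equation}\label{eq:clean}
40\ell^2t_1+4L^2\cdot\frac{2t_1}{L^2}\le48\ell^2t_1\;.
\end{equation}

\medskip\noindent\emph{The other steps.}
At most $R$ labels ever cease to be clean.
Each is the origin of at most $2K$ probes, and a probe touches at most $L$ positions.
So these steps earn at most $2KLR$ units from touches.

When such a label $u$ is revealed at a position $p$, it earns at most $L|p|$ further units, and it earns none unless it has an anchor.
If it has an anchor then, it also had one just before the first big probe with target $u$, at which time it was clean.
So consider a history whose next step is a probe $(o,S)$, and let $u\in S$.
Condition on this history, on a big position for $o$, and on the anchor $z$ of $u$.
By~\eqref{eq:switch} with $A=\{o\}$, the expected value of $|p|$, counted only when $u$ is clean, is at most $\frac4{|z|}\cdot L|z|=4L$.
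Now sum over histories and targets, and recall that big probes have at most $R$ targets in total.
The further units amount to at most $4L^2R$ in expectation.
By~\eqref{eq:slack}, the steps whose subject is not clean earn in expectation at most
\[
2KLR+4L^2R\le6KLR=768K^3L\sqrt N\le N\le t_1\;.
\]

Together with~\eqref{eq:need} and~\eqref{eq:clean}, this gives $NL/48\le49\ell^2t_1$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We prove three bounds.
The first two give the theorem for $b\le d$, and the first and third give it for $b>d$.

\medskip\noindent\emph{First bound: $t\ge\lfloor n/2\rfloor\ge n/3$.}
Let $T$ be a uniformly labeled directed path, and fix $\lfloor n/2\rfloor$ disjoint pairs of consecutive positions.
If $t<\lfloor n/2\rfloor$, then some pair contains no origin.
Exchanging the labels of the first such pair changes the tree and no answer.
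This exchange is an involution on labelings, so the algorithm succeeds with probability at most $1/2$.

\medskip\noindent\emph{Second bound: $bt\in\Omega(dn\log_d n)$.}
This is the path query bound of~\cite{Bastide23}.
We give a counting proof, because we need it for all $d<n$ and for algorithms that may err.
Assume $n\ge8$, since otherwise the first bound suffices.
Let $k=\max\{2,\lfloor d/4\rfloor\}$, and take the tallest complete $k$-ary tree with at most $n/2$ nodes.
Its height $h$ is at least $1$ and satisfies $k^{h+3}>n$, so $h\ge\frac14\log_d n$.
Fix its labels.
Assign each of the other $Y\ge n/2$ nodes, which we call \emph{free}, to an independent uniformly random leaf.
The nodes assigned to a leaf form a directed path below it, in a fixed order of their labels.
This gives $k^{hY}$ equally likely trees, all of degree at most $k+1\le d$.

View the algorithm as asking at most $q=bt$ path queries, and omit those whose answers are implied by earlier ones.
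Group the free nodes into the connected components formed by positive answers between free nodes.
All nodes of a group are assigned to the same leaf.
For a group, let $\delta$ be the greatest depth of a fixed node that has given a positive answer for one of its members, or $0$ if there is none.
The sum of $h-\delta$ over groups is nonnegative and starts at $hY$.
A positive answer from a fixed origin raises some $\delta$.
A positive answer from a free origin merges two groups that do not both have $\delta=h$.
In either case the sum falls by at least $1$.

So there are at most $W=hY$ positive answers, and at most $\sum_{i\le W}\binom qi$ sequences of answers.
This number must be at least $\frac23k^W$.
That is impossible if $q<W$, and otherwise it gives $(eq/W)^W\ge\frac23k^W$.
Hence $q\ge2kW/(3e)\in\Omega(dn\log_d n)$.

\medskip\noindent\emph{Third bound: $t\in\Omega(n\log_d n/(1+\log_d b)^2)$ for $b>d$.}
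Let $\Delta=d-1$ and $\ell=\lceil\log_\Delta b\rceil\le2(1+\log_d b)$.
Take the tallest complete $\Delta$-ary tree with at most $n-1$ nodes.
Let it have height $L\ge1$, $n'$ nodes and $N=\Delta^L$ leaves, and let $r=\lfloor(n-1)/n'\rfloor$.
By maximality, $n\le\Delta n'+1\le d^{L+1}$.
Hence
\[
1\le r\le\Delta\;,\qquad L\ge\tfrac12\log_d n\;,\qquad rN\le n\le2rn'\le4rN\;.
\]
It suffices to show that $t\in\Omega(nL/\ell^2)$.
If $L<L_0\ell$, this follows from the first bound, so assume $L\ge L_0\ell$.

Form a directed path of $n-rn'$ nodes with fixed labels, and attach $r$ copies of the complete tree to its last node.
The resulting tree has degree at most $d$.
Give each copy a fixed set of labels, and place them uniformly at random, independently of the other copies.
For some copy, the expected number of panels with their origin in that copy is at most $t/r$.
By Markov's inequality, with probability at least $1/3$ the algorithm succeeds and asks at most $3t/r$ such panels.
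Only queries with both origin and target in this copy depend on its labeling.
By simulating the rest of the tree, and stopping if the budget $3t/r$ would be exceeded, we obtain an algorithm to which Lemma~\ref{lem:complete} applies.
Multiplying its conclusion by $r$ gives
\[
3t+n\ge\frac{nL}{9600\,\ell^2}\;.
\]
Since $n\le3t$, the third bound follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

\begin{proof}
For fixed $d$, we have $F(n,d,b)\in\Theta(G)$ both for $b=\lfloor q/t\rfloor$ and for $b=\lceil q/t\rceil$.

For the first claim, run the algorithm of Theorem~\ref{thm:upper} with $b=\lfloor q/t\rfloor$, and stop it after $t$ panels.
It uses at most $t$ treatments and at most $q$ path queries.
If $C$ is large enough, Markov's inequality shows that it finishes with probability at least $2/3$.

For the second claim, let $b=\lceil q/t\rceil$.
A treatment of length $s$ can be cut into $\lceil s/b\rceil$ adaptive panels of size $b$.
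So the algorithm asks at most $t+q/b\le2t$ such panels, and Theorem~\ref{thm:lower} gives $t\in\Omega(G)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reverse}}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:small} with $k=b$, from $\log_b n\ge1$, and from Markov's inequality.

For the lower bound, fix a directed path of $\lceil n/2\rceil$ nodes.
Attach the other $\lfloor n/2\rfloor$ nodes as leaves to its first $\lfloor n/2\rfloor$ nodes, by a uniformly random bijection.
These $\lfloor n/2\rfloor!$ trees have degree at most $3$.
A reverse panel whose target is on the path has a known answer.
For any other target, the origins that reach it form an initial segment of those on the path, so there are at most $b+1$ possible answers.
An algorithm with $t$ reverse panels therefore needs $(b+1)^t\ge\frac23\lfloor n/2\rfloor!$, which gives $t\in\Omega(n\log n/\log b)$.
\end{proof}

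\end{document}
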